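# A short ergodicity proof for the SMD algorithm in lattice QCD with invertible Dirac operator

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The stochastic molecular dynamics (SMD) algorithm [1,2] alternates a partial refreshment of the momenta with a short numerical integration of Hamilton's equations. Lüscher [3] proved that, on a finite lattice and for small step sizes $\epsilon$, it converges exponentially to a unique stationary state, whether or not an accept-reject step is included. His theorem covers the SU($N$) gauge theory with any smooth action, and QCD if the Dirac operator is invertible for all gauge fields. Most of the proof consists of seven lemmas on the map from the initial momentum to the final gauge field, which is shown to be a diffeomorphism on a ball, with quantitative control of its image.

This note replaces those lemmas by one application of Brouwer's fixed-point theorem. The map only has to cover an open set. It does so because it stays within a fixed distance of the exponential map, and neither its injectivity nor the reversibility of the integrator is needed. The theorem is obtained in sects. 3–6 under a weaker condition on $\epsilon$ than in ref. [3]. Appendix A, on which the main text does not depend, removes the condition altogether.

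The use of Harris' theorem, the symmetric form of the update cycle and the restriction to small pseudo-fermion fields in sect. 6 are taken from ref. [3]. The idea of deriving minorization from a topological covering property and a bound on volumes is due to Durmus, Moulines and Saksman [4], who applied degree theory to Hybrid Monte Carlo (HMC) with the leapfrog integrator on $\mathbb R^d$. Related convergence results exist for HMC with bounded potentials [5], for HMC on Riemannian manifolds [6] and for kinetic Langevin schemes in flat space [7]. What is added here are the fixed-point equations on the gauge group (Lemmas 5.1 and A.2), which work for all splitting integrators, including those with negative steps.

## 2. SMD algorithm

Quarks are left aside until sect. 6. The gauge fields $U$ on a finite lattice form a compact connected group $\mathcal G$, a product of copies of SU($N$), and the momentum fields $\pi$ form its Lie algebra $\mathcal P$. Products and functions of fields are taken link by link. Integrals over $\mathcal G$ and $\mathcal P$ refer to the Haar and Lebesgue measures.

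Two norms are used: the Euclidean norm $|\pi|=(\pi,\pi)^{1/2}$, and the maximum $\|\cdot\|$ over the links of the matrix operator norm. The Hamilton function is $H=\frac12|\pi|^2+S(U)$ with $S$ smooth, so that the force has a finite bound

$$M_1=\sup_U\|\partial S(U)\|. \tag{2.1}$$

The letter $C$ stands for constants that may depend on the lattice and on all parameters, but not on the fields.

### 2.1 Momentum rotation

An update cycle starts with the replacement

$$\pi\to c_1\pi+c_2\upsilon,\qquad c_1=\mathrm e^{-\gamma\epsilon},\quad c_2=(1-c_1^2)^{1/2}, \tag{2.2}$$

where $\gamma,\epsilon>0$ and $\upsilon$ is a standard Gaussian field. In distribution, this is the same as two independent *half rotations*, in which $\epsilon$ is replaced by $\epsilon/2$.

### 2.2 Molecular dynamics evolution

Starting from $(\pi_0,U_0)=(\pi,U)$, the integrator then computes

$$\pi_k=\pi_{k-1}-a_k\,\partial S(U_{k-1}),\qquad U_k=\mathrm e^{b_k\pi_k}U_{k-1},\qquad k=1,\ldots,m, \tag{2.3}$$

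and proposes $(\tilde\pi,\tilde U)=(\pi_m,U_m)$. The real numbers $a_k,b_k$ satisfy $\sum_k a_k=\sum_k b_k=\epsilon$. They may be negative or zero, so every ordering of momentum and link updates is included. Set

$$\bar\epsilon=\max\Big\{\sum_k|a_k|,\ \sum_k|b_k|\Big\}\geq\epsilon. \tag{2.4}$$

### 2.3 Accept-reject step

The proposal is accepted with probability

$$P_{\rm acc}(\pi,U)=\min\big\{1,\mathrm e^{H(\pi,U)-H(\tilde\pi,\tilde U)}\big\}, \tag{2.5}$$

and a rejection leads to $(-\pi,U)$. Omitting the step amounts to setting $P_{\rm acc}=1$. The convergence proof uses only that $P_{\rm acc}$ is continuous and positive, so it treats both variants at once.

## 3. Transition probabilities

### 3.1 Preliminaries

A transition probability $P$ acts on functions of the state $s=(\pi,U)$ by $(Pf)(s)=\int P(s,\mathrm ds')f(s')$. In a product, the leftmost factor is thus the earliest step. The integral of $f$ with respect to a measure $\mu$ is written $\mu(f)$.

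Let $T_R$ describe a half rotation and $T_I$ the evolution together with the accept-reject step, if any. The update cycle and its symmetric form are

$$T_{\rm c}=T_RT_RT_I,\qquad T=T_RT_IT_R. \tag{3.1}$$

Given a measurable function $L\geq0$, call $P$ *exponentially ergodic with weight $L$* if there are a probability measure $\mu$ with $\mu(L)<\infty$ and constants $C$ and $0<q<1$ such that

$$|(P^jf)(s)-\mu(f)|\leq Cq^j\{1+L(s)\} \tag{3.2}$$

for all $j\geq1$, all $s$ and all measurable $f$ with $|f|\leq1+L$. By dominated convergence, every initial distribution then tends to $\mu$ in total variation. In particular, $\mu$ is stationary and no other distribution is.

### 3.2 Statement of the theorem

**Theorem 3.1:** *In the pure gauge theory of sect. 2, suppose that*

$$\bar\epsilon^{\,2}M_1<2. \tag{3.3}$$

*Then, with or without accept-reject step, $T$ and $T_{\rm c}$ are exponentially ergodic with weight $L=|\pi|^2$.*

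The hypothesis in ref. [3] (Assumption 5.4 there) reads $\bar\epsilon^{\,3}(2M_1M_3+M_2M_4)<\epsilon$, with certain Lipschitz constants $M_2,M_4\geq0$ and $M_3\geq1$. It implies $\bar\epsilon^{\,2}M_1<\frac12$ and hence (3.3). For local actions, $M_1$ is bounded independently of the lattice size.

If the integrator is reversible and the accept-reject step is included, $T_R$ and $T_I$ preserve the distribution proportional to $\mathrm e^{-H}$ [1,2], which is then the stationary state.

### 3.3 Reduction to two bounds

The following form of Harris' theorem is proved by Hairer and Mattingly (Theorems 1.2 and 3.2 in ref. [8]).

*Suppose that $PL\leq rL+K$ with $0<r<1$ and $K\geq0$. Suppose also that there are $R>2K/(1-r)$, $\alpha>0$ and a probability measure $\nu$ such that $P(s,\cdot)\geq\alpha\nu$ whenever $L(s)\leq R$. Then $P$ is exponentially ergodic with weight $L$.*

It will be shown in sect. 4 that

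$$TL\leq cL+K,\qquad T_RL\leq C(1+L),\qquad T_IL\leq C(1+L) \tag{3.4}$$

with $0<c<1$. In sect. 5 it is shown that for every $R$ there are $n\geq1$, $\alpha>0$ and a probability measure $\nu$ such that

$$T^n(s,\cdot)\geq\alpha\nu\quad\text{if}\quad L(s)\leq R. \tag{3.5}$$

These bounds imply the theorem. Since $T^nL\leq cL+K/(1-c)$ for all $n\geq1$, the choice $R>2K/(1-c)^2$ in (3.5) yields (3.2) for $P=T^n$ and some $\mu$. In view of (3.4), the identities

$$T^{jn+i}f-\mu(f)=T^i\{P^jf-\mu(f)\},\qquad 0\leq i<n, \tag{3.6}$$

$$T_{\rm c}^{\,j+1}f-\mu(F)=T_R\{T^jF-\mu(F)\},\qquad F=T_RT_If, \tag{3.7}$$

carry the estimate over to $T$ and then to $T_{\rm c}$, whose stationary state is $f\mapsto\mu(T_RT_If)$.

## 4. Convergence analysis: Boundedness

Let $c=\mathrm e^{-\gamma\epsilon/2}$, and let a prime mark the state after a transition. A half rotation gives $|\pi'|\leq c|\pi|+|\upsilon|$. The step $T_I$ gives $|\pi'|\leq|\pi|+C$, because the force is bounded and a rejection preserves $|\pi|$. A transition with $T$ therefore satisfies

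$$|\pi'|\leq c|\pi|+\xi, \tag{4.1}$$

where the random variable $\xi$ has finite second moment and does not depend on the state. Convexity of the square implies

$$(cx+y)^2\leq cx^2+\frac{y^2}{1-c}. \tag{4.2}$$

Squaring the three bounds on $|\pi'|$ and taking expectation values now proves (3.4), for any step size.

## 5. Convergence analysis: Minorization

### 5.1 Range of the molecular dynamics evolution

At fixed $U$, the proposed gauge field is $\tilde U=E(\pi)U$, where

$$E(\pi)=\mathrm e^{b_m\pi_m}\cdots\mathrm e^{b_1\pi_1}. \tag{5.1}$$

The recursion (2.3) gives $\|\pi_k-\pi\|\leq\bar\epsilon M_1$. Condition (3.3) thus ensures that

$$\sum_k|b_k|\,\|\pi_k-\pi\|\leq\kappa<2 \tag{5.2}$$

for all $\pi$ and $U$, with $\kappa=\bar\epsilon^{\,2}M_1$.

**Lemma 5.1:** *Let $\pi_1,\ldots,\pi_m\in\mathcal P$ be any continuous functions of $\pi$ that satisfy (5.2). If $Y\in\mathcal P$ and $\|Y\|<2-\kappa$, the equation $E(\pi)=\mathrm e^Y$ has a solution in the ball $\mathcal B=\{\pi\in\mathcal P:\|\epsilon\pi\|\leq4\}$.*

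*Proof:* For $X,X'\in\mathcal P$ one has $\|\mathrm e^X-\mathrm e^{X'}\|\leq\|X-X'\|$, as follows by integrating the derivative of $\mathrm e^{tX}\mathrm e^{(1-t)X'}$ over $0\leq t\leq1$. Replacing $\pi_k$ by $\pi$ in the unitary factors of (5.1), one at a time, therefore gives $\|E(\pi)-\mathrm e^{\epsilon\pi}\|\leq\kappa$. Hence

$$Z(\pi)=\mathrm e^{\epsilon\pi}E(\pi)^{-1}\mathrm e^{Y}\quad\text{satisfies}\quad\|Z(\pi)-1\|\leq\kappa+\|Y\|<2. \tag{5.3}$$

No link variable of $Z(\pi)$ can then have the eigenvalue $-1$. The principal logarithm $\log Z(\pi)$ is consequently continuous in $\pi$, anti-Hermitian and of norm less than 4.

It is also traceless. To see this, replace $Y$ by $tY$ and $\pi_k$ by $\pi+t(\pi_k-\pi)$, which preserves (5.3) for $0\leq t\leq1$. On each link, $\operatorname{tr}\log Z$ is continuous in $t$ and vanishes at $t=0$. Its exponential is $\det Z=1$, so it vanishes for all $t$.

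The map

$$\pi\mapsto\epsilon^{-1}\log Z(\pi) \tag{5.4}$$

thus sends the compact convex set $\mathcal B$ continuously into itself, and by Brouwer's theorem it has a fixed point. There $Z(\pi)=\mathrm e^{\epsilon\pi}$, which is the equation $E(\pi)=\mathrm e^Y$. □

The fields $\mathrm e^Y$ in the lemma form a neighbourhood of $1$ in $\mathcal G$. There is therefore an open set $\mathcal O\ni1$ such that

$$E(\mathcal B)\supset\mathcal O\quad\text{for all }U. \tag{5.5}$$

### 5.2 Lower bound for one transition

**Lemma 5.2:** *Let $\mathcal B$ be a closed ball and $\mathcal O$ an open set for which (5.5) holds. For every closed ball $\mathcal K\subset\mathcal P$ there is a constant $\beta>0$ such that*

$$(Tf)(\pi,U)\geq\beta\int_{\mathcal K}\mathrm d\pi'\int_{\mathcal O}\mathrm dW\,f(\pi',WU) \tag{5.6}$$

*for all $\pi\in\mathcal K$, all $U$ and all measurable $f\geq0$.*

*Proof:* A half rotation draws the new momentum from a Gaussian density $p(\pi,\cdot)$. Dropping the rejected proposals and restricting the ranges of integration gives

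$$(Tf)(\pi,U)\geq\int_{\mathcal K}\mathrm d\pi'\int_{\mathcal B}\mathrm d\omega\;p(\pi,\omega)\,P_{\rm acc}(\omega,U)\,p(\tilde\omega,\pi')\,f(\pi',E(\omega)U), \tag{5.7}$$

where $\tilde\omega$ is the momentum proposed from $(\omega,U)$. The factor in front of $f$ is continuous and positive, and its arguments range over a compact set. It is thus bounded below by a positive constant.

Now $E$ is a smooth map between manifolds of equal dimension. Let $J$ be the absolute value of its Jacobian determinant. The change-of-variables formula with multiplicities (the area formula, sect. 3.3 in ref. [9], applied in charts) states that

$$\int_{\mathcal B}\mathrm d\omega\,J(\omega)\,g(E(\omega))=\int_{\mathcal G}\mathrm dW\,\#\{\omega\in\mathcal B:E(\omega)=W\}\,g(W) \tag{5.8}$$

for measurable $g\geq0$. On the left $J\leq C$, since $J$ is continuous in $(\omega,U)\in\mathcal B\times\mathcal G$. On the right the multiplicity is at least 1 for $W\in\mathcal O$. Taking $g(W)=f(\pi',WU)$ proves (5.6). □

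### 5.3 Proof of the bound (3.5)

Let $\mathcal O^n$ be the open set of products of $n$ elements of $\mathcal O$. The powers of the symmetric neighbourhood $\mathcal O\cap\mathcal O^{-1}$ of $1$ increase to an open subgroup of $\mathcal G$. Since $\mathcal G$ is connected and compact, it follows that $\mathcal O^n=\mathcal G$ for some $n\geq2$.

Let $\theta_1$ be the characteristic function of $\mathcal O$ and define

$$\theta_{k+1}(W)=\int_{\mathcal O}\mathrm dV\,\theta_k(V^{-1}W). \tag{5.9}$$

If $W\in\mathcal O^{k+1}$, the fields $V\in\mathcal O$ with $V^{-1}W\in\mathcal O^k$ form a non-empty open set. Induction thus shows that $\theta_k>0$ on $\mathcal O^k$. As a convolution of bounded functions, $\theta_n$ is continuous, and so it has a positive minimum on $\mathcal G$.

Applying (5.6) $n$ times and using the invariance of the Haar measure gives, for $\pi\in\mathcal K$,

$$\begin{aligned}(T^nf)(\pi,U)&\geq\beta^n(\operatorname{vol}\mathcal K)^{n-1}\int_{\mathcal K}\mathrm d\pi'\int_{\mathcal G}\mathrm dW\,\theta_n(W)f(\pi',WU)\\&\geq\alpha\,\nu(f),\end{aligned} \tag{5.10}$$

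where $\alpha>0$ and $\nu$ is the uniform distribution on $\mathcal K\times\mathcal G$. For a large enough ball $\mathcal K$, this set contains all states with $L\leq R$. This proves (3.5) and Theorem 3.1. □

## 6. Inclusion of the quarks

### 6.1 Algorithm and theorem

Collect the pseudo-fermion fields in one vector $\phi$ and add $|D(U)^{-1}\phi|^2$ to $H$. The matrix $D(U)$ has one block for each field. It is assumed to be smooth in $U$ and invertible for all $U$, as in ref. [3].

For two degenerate flavours, $D$ is the Dirac operator, which in the case of Wilson quarks needs a regulator such as a twisted mass. More generally, any positive-definite Hermitian form in $\phi$ that depends smoothly on $U$ can be written in this way.

The rotation (2.2) is now accompanied by

$$\phi\to c_1\phi+c_2D(U)\eta, \tag{6.1}$$

with $\eta$ standard Gaussian, and again splits into two half rotations. Each field may have its own $\gamma>0$, in which case $c$ denotes the largest of the numbers $\mathrm e^{-\gamma\epsilon/2}$.

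The step $T_I$ leaves $\phi$ unchanged, and the momentum updates in (2.3) become

$$\pi_k=\pi_{k-1}-a_k\,\partial S(U_{k-1})-F_k(U_{k-1},\phi). \tag{6.2}$$

Here $S$ is still the gauge action. Each $F_k$ is a fixed linear combination of the pseudo-fermion forces, so nested integrators are included. These forces are quadratic in $\phi$ and smooth in $U$, whence $|F_k|\leq C|\phi|^2$.

**Theorem 6.1:** *Let $D(U)$ be smooth and everywhere invertible, and let (3.3) hold with $M_1$ computed from the gauge action alone. Then, with or without accept-reject step, $T$ and $T_{\rm c}$ are exponentially ergodic with weight $|\pi|^2+|\phi|^4$.*

By subsect. 3.3, it is enough to verify (3.4) and (3.5) for a function $L$ that lies between two positive multiples of this weight.

### 6.2 Boundedness

Take $L=\ell^2$, where $\ell=\lambda|\pi|+|\phi|^2$ and $\lambda>0$. The step $T_I$ increases $|\pi|$ by at most $C_0(1+|\phi|^2)$ for some constant $C_0$, and a half rotation gives $|\phi'|\leq c|\phi|+C|\eta|$. Using (4.2), one obtains

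$$\ell'\leq c\,\ell+\lambda|\upsilon|+C|\eta|^2\quad\text{for }T_R, \tag{6.3}$$

$$\ell'\leq(1+\lambda C_0)\,\ell+\lambda C_0\quad\text{for }T_I. \tag{6.4}$$

Fix $\lambda$ so that $c(1+\lambda C_0)\leq1$. A transition with $T$ then satisfies $\ell'\leq c\,\ell+\xi$, where $\xi$ has finite second moment and does not depend on the state. Squaring and averaging proves (3.4), as in sect. 4.

### 6.3 Minorization

If the pseudo-fermion field has the value $\chi$ during the evolution, eq. (6.2) implies

$$\sum_k|b_k|\,\|\pi_k-\pi\|\leq\bar\epsilon^{\,2}M_1+C|\chi|^2. \tag{6.5}$$

There are thus $\rho>0$ and $\kappa<2$ such that (5.2) holds whenever $|\chi|\leq\rho$. By Lemma 5.1, so does (5.5), with the same sets $\mathcal B$ and $\mathcal O$ for all these $\chi$.

Write $z=(\pi,\phi)$ and let $\mathcal K$ be a closed ball in $z$-space. Since $D$ is invertible, a half rotation has a positive density $p_U(z;z')$, which is continuous in all its arguments. For $z\in\mathcal K$, the bound (5.7) becomes

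$$\begin{aligned}(Tf)(z,U)\geq\int_{\mathcal K}\mathrm dz'\int_{|\chi|\leq\rho}\mathrm d\chi\int_{\mathcal B}\mathrm d\omega\;&p_U(z;\omega,\chi)\,P_{\rm acc}(\omega,U,\chi)\\ \times\;&p_{\tilde U}(\tilde\omega,\chi;z')\,f(z',E(\omega)U).\end{aligned} \tag{6.6}$$

By compactness, the factor in front of $f$ again has a positive lower bound and $J$ has an upper bound. Applying (5.8) at fixed $\chi$ and then integrating over $\chi$ gives (5.6) with $z,z'$ in place of $\pi,\pi'$. Subsection 5.3 turns this into (3.5), and Theorem 6.1 is proved. □

## Appendix A

### A.1 Arbitrary step sizes

**Theorem A.1:** *Theorems 3.1 and 6.1 hold for every $\epsilon>0$ if condition (3.3) is dropped and all other assumptions are kept.*

Only Lemma 5.1 needs a substitute. The one below uses momenta with widely separated eigenvalues. A bounded force hardly changes their eigenvectors, so the factors in (5.1) nearly commute.

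**Lemma A.2:** *Fix $b_1,\ldots,b_m$ with sum $\epsilon>0$, and a number $M$. There are a closed ball $\mathcal B\subset\mathcal P$, an open set $\mathcal O\subset\mathcal G$ and an integer $j\geq1$ with $1\in\mathcal O^j$, such that $E(\mathcal B)\supset\mathcal O$ for all continuous functions $\pi_k\in\mathcal P$ of $\pi$ that satisfy $\|\pi_k-\pi\|\leq M$.*

The theorem follows from the lemma. A single $M$ serves for all $U$ and, in QCD, for all $|\chi|\leq1$, so (5.5) and (5.6) hold. Since $\mathcal O^j$ is an open neighbourhood of $1$, one again has $\mathcal O^n=\mathcal G$ for some $n\geq2$, which gives (5.10). The bounds (3.4) were proved for all $\epsilon$.

### A.2 Proof of Lemma A.2

Let $\Lambda\in\mathcal P$ be equal on every link to a non-zero multiple of $i\operatorname{diag}(N-1,N-3,\ldots,1-N)$, chosen so that $\mathrm e^\Lambda=1$. These matrices have simple eigenvalues. For some $\delta>0$, the fields $Y\in\mathcal P$ with $\|Y-\Lambda\|\leq2\delta$ can therefore be diagonalized continuously,

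$$Y=g(Y)h(Y)g(Y)^{-1},\qquad g(\Lambda)=1, \tag{A.1}$$

with $g$ unitary and $h$ diagonal. Below, $t$ is a positive integer, and $o(1)$ denotes terms that vanish as $t\to\infty$, uniformly in the fields and in the choice of the functions $\pi_k$.

*(a) A branch of the logarithm.* Choose an open ball $\mathcal N$ around $\Lambda$, of radius at most $\delta$, on which $\|g\Lambda g^{-1}-\Lambda\|\leq\delta/2$. Fix $j$ so large that $V\mapsto\mathrm e^{V/j}$ maps $\mathcal N$ homeomorphically onto an open set $\mathcal O'\subset\mathcal G$. Let $\mathcal O$ be the image of the concentric open ball of half the radius. Its closure lies in $\mathcal O'$, and $1=(\mathrm e^{\Lambda/j})^j\in\mathcal O^j$.

For $Z=\mathrm e^{V/j}$ with $V\in\mathcal N$, define the continuous function

$$l_t(Z)=g(V)\Lambda g(V)^{-1}+\frac{V}{jt}. \tag{A.2}$$

The two terms commute and $\mathrm e^{t\Lambda}=1$, so that

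$$\mathrm e^{t\,l_t(Z)}=Z,\qquad\|l_t(Z)-\Lambda\|\leq\tfrac12\delta+o(1). \tag{A.3}$$

*(b) The evolution at large momenta.* For $\|Y-\Lambda\|\leq\delta$, put $\pi=tY/\epsilon$. Then $\pi_k=tY_k/\epsilon$ with $\|Y_k-Y\|\leq\epsilon M/t$, and for large $t$

$$\mathrm e^{b_k\pi_k}=g(Y_k)\,\mathrm e^{tb_kh(Y_k)/\epsilon}\,g(Y_k)^{-1}. \tag{A.4}$$

The middle factor is unitary and $g$ is uniformly continuous. Replacing $g(Y_k)$ by $g(Y)$ thus changes (A.4) by $o(1)$, and afterwards the factors in (5.1) commute. Since $h$ is uniformly continuous too, it follows that

$$E(\pi)=\mathrm e^{tX}+o(1),\qquad X=g(Y)\sum_k\frac{b_k}{\epsilon}h(Y_k)\,g(Y)^{-1}=Y+o(1), \tag{A.5}$$

where $X\in\mathcal P$ depends continuously on $Y$.

*(c) The fixed point.* By (A.5), the field $Z=\mathrm e^{tX}E(\pi)^{-1}W$ lies in $\mathcal O'$ for all $W\in\mathcal O$ once $t$ is large. By (A.3) and (A.5), $t$ can then be fixed, independently of $W$ and of the functions $\pi_k$, so that

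$$Y\mapsto Y-X+l_t(Z) \tag{A.6}$$

sends the ball $\|Y-\Lambda\|\leq\delta$ continuously into itself. Brouwer's theorem provides a fixed point, at which $X=l_t(Z)$. Hence $\mathrm e^{tX}=Z$, that is, $E(\pi)=W$. The lemma thus holds with $\mathcal B=\{\pi:\|\epsilon\pi\|\leq t(\|\Lambda\|+\delta)\}$. □

### A.3 Remarks

The momenta used in this appendix are extremely improbable, so Theorem A.1 does not suggest that large step sizes are efficient. Nowhere in this note is the convergence rate claimed to be uniform in $\epsilon$ or in the lattice size.
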